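# A Short Analysis of Greedy Vertex Removal for Dense Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a graph on $n$ vertices with nonnegative edge weights be given, and let $3\le k\le n$. One way to look for a heavy $k$-vertex subgraph is to delete vertices of least weighted degree, one at a time, until $k$ remain. Asahiro, Iwama, Tamaki, and Tokuyama showed that, up to error terms, the worst case ratio of this method under arbitrary tie breaking is $(1/2+n/2k)^2$ for $k>n/3$ and $2(n/k-1)$ for $k\le n/3$. We give a short proof of their theorem. The upper bounds come from counting degrees at the most expensive deletion. The main lower bound example consists of disjoint cliques, one path, and some extra vertices joined to one of the cliques. The proof also reduces the additive errors to $O(n^{-1/2})$ in the first range and to at most $2/k$ in the second.

## 1. INTRODUCTION

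An instance of the *maximum edge subgraph problem* consists of a graph $G$ on $n$ vertices, nonnegative weights on its edges, and an integer $k$. The task is to choose $k$ vertices that span as much weight as possible. As in [AITT00], we take $3\le k\le n$. The subject of this paper is the following algorithm, called GREEDY.

1. Begin with the whole graph.
2. While more than $k$ vertices remain, delete one whose weighted degree in the remaining graph is smallest.
3. Return the remaining graph.

The *approximation ratio* of an execution is the optimal weight divided by the weight returned; we take it to be 1 if all weights are zero. Let $R=R(n,k)$ be its supremum over all instances and all ways of breaking ties.

Asahiro *et al.* [AITT00] determined $R$ up to error terms. Their upper bound proof replaces an execution by an abstract "scenario," brings the scenario into a canonical form by three kinds of transformations, and analyzes that form. For $k>n/3$, their lower bound uses layers of regular graphs, with further arguments to tune a parameter and to remove a divisibility assumption.

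Short analyses of the same deletion process are known for other purposes. Kortsarz and Peleg [KP94] and Charikar [Cha00] obtained a factor of 2 for maximizing the average degree with no size constraint, and Andersen [And07] obtained a factor of 3 when at least $k$ vertices are required. For exactly $k$ vertices, Chen *et al.* [CHWY25, Theorem 2.3] gave a short argument that applies to a class of supermodular functions. For graphs it yields $R\le 8n/k$. We know of no earlier proof of the tight constants other than the original one.

We prove the following form of the theorem of Asahiro *et al.*

**THEOREM 1.** *Let $3\le k\le n$. For nonnegative edge weights, the worst case ratio of GREEDY obeys*

$$\left(\frac12+\frac n{2k}\right)^2-O(n^{-1/2})\;\le\; R\;\le\;\left(\frac12+\frac n{2k}\right)^2+\frac4{k-1}\qquad\text{if } k>n/3,$$

*and*

$$2\left(\frac nk-1\right)\;\le\; R\;\le\;2\left(\frac nk-1\right)+\frac2k\qquad\text{if } k\le n/3.$$

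*The constant in the $O$ term is absolute.*

The four error terms in [AITT00, Theorem 1] are, in the same order, $O(n^{-1/3})$, $O(1/n)$, $O(1/k)$, and $O(n/k^2)$. Each bound above therefore implies its original counterpart. Moreover, the gap between the upper and lower bounds now tends to zero whenever $k\to\infty$, whereas the original bounds need $k=\omega(\sqrt n)$ for this.

Several ingredients come from earlier work. Lemma 2 with $b=0$ is a standard averaging argument, used in both [AITT00] and [CHWY25]. Charging lost weight to the degrees of deleted vertices is familiar from [Cha00, And07]. Our inequalities (4) and (5) correspond to the way Asahiro *et al.* split the optimal weight in a canonical scenario, and the offset $b$ plays a role similar to their transformation squeeze. The simplification is that these inequalities can be applied to the execution itself, so that nothing has to be transformed. Our main example also follows their plan of a nearly regular graph with loosely connected parts and additional attached vertices. We realize that plan by a graph that needs no tuning and no divisibility assumption.

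Section 2 fixes notation and proves the averaging lemma. Section 3 presents the examples, and Section 4 proves the upper bounds. No outside result is used.

## 2. DEFINITIONS

For a vertex set $X$, let $G[X]$ be the subgraph it induces and $w(X)$ the total weight of the edges of $G[X]$. The *degree* of a vertex is the total weight of its incident edges. In an unweighted graph every edge has weight 1.

An execution of GREEDY produces sets $V(G)=V_n\supset V_{n-1}\supset\cdots\supset V_k$ with $|V_i|=i$. We write $W_i=w(V_i)$ and let $d_i$ be the minimum degree of $G[V_i]$. For $k<i\le n$ we have

$$W_{i-1}=W_i-d_i\qquad\text{and}\qquad i\,d_i\le 2W_i. \tag{1}$$

**LEMMA 2.** *Let $b$ be a real number such that $i\,d_i\le 2(W_i-b)$ for all $k<i\le n$. Then*

$$\frac{W_i-b}{\binom i2}\le\frac{W_k-b}{\binom k2}\qquad\text{for } k\le i\le n.$$

*Proof.* For $i>k$ we have $W_{i-1}-b=(W_i-b)-d_i\ge(1-2/i)(W_i-b)$, while $\binom{i-1}2=(1-2/i)\binom i2$. So the quotient does not decrease when $i$ drops by one. ∎

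By (1), the lemma always applies with $b=0$. Running GREEDY on $G[X]$, we see that every set $X$ of at least $k$ vertices contains a $k$-subset of weight at least

$$w(X)\binom k2\Big/\binom{|X|}2. \tag{2}$$

## 3. LOWER BOUND EXAMPLES

Suppose first that $k\le n/3$. We modify the example of [AITT00], a clique and a heavy path, by using a heavy star. Take a clique on $n-k+1$ vertices with unit weights, and attach $k-1$ leaves to one of its vertices by edges of weight $n-k$. Each leaf has degree $n-k$, and each clique vertex has degree at least $n-k$. Hence GREEDY may delete all the leaves first, and it then returns a clique of weight $\binom k2$. The star has $k$ vertices and weight $(k-1)(n-k)$, so $R\ge 2(n/k-1)$.

Now let $k>n/3$. Since $R\ge1$ and $(1/2+n/2k)^2<4$, it suffices to treat large $n$. Put

$$p=\lceil (n+k)/2\rceil,\qquad c=\lceil\sqrt n\,\rceil,\qquad h=\lfloor p/c\rfloor .$$

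Divide $\{1,\dots,p\}$ into its residue classes $C_0,\dots,C_{c-1}$ modulo $c$. Each class has $h$ or $h+1$ elements, and $|C_0|=h$. Our graph is unweighted and has vertex set $\{1,\dots,n\}$. Its edges form

1. a clique on each class;
2. the path $1,2,\dots,p$;
3. a complete bipartite graph between $C_0$ and the *extra* vertices $p+1,\dots,n$.

As $c\ge2$, these three edge sets are disjoint.

We claim that GREEDY may delete $n,n-1,\dots,k+1$ in this order. Consider the graph induced by $\{1,\dots,i\}$, where $k\le i\le p$. Its cliques of type 1 have $\lceil i/c\rceil$ or $\lfloor i/c\rfloor$ vertices. The ends $1$ and $i$ of its path lie in cliques of size $\lceil i/c\rceil$ and have one path neighbor each, so their degree is $\lceil i/c\rceil$. Every other vertex has two path neighbors, so its degree is at least $\lfloor i/c\rfloor+1\ge\lceil i/c\rceil$. Thus $i$ has minimum degree. For $i>p$, the remaining extra vertices have degree $h$, and the other vertices have degree at least $\lceil p/c\rceil\ge h$. This proves the claim.

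All degrees in the returned graph are at most $\lceil k/c\rceil+1$. Therefore

$$2W_k\le k(k/c+2).$$

To find a better solution, start with the extra vertices, of which there are $n-p\le(n-k)/2<k$. Add the classes $C_0,C_1,\dots$ in turn until the resulting set $X$ has at least $k$ vertices. Then $C_0\subseteq X$ and $|X|\le k+h$. The set $X$ spans $(n-p)h$ edges of type 3, and at least $k-(n-p)$ of its vertices lie in whole classes. Hence

$$2w(X)\ge 2(n-p)h+(k-n+p)(h-1)\ge(n+k-p)(h-1)\ge(p-1)(h-1).$$

Here $k$ and $p$ are $\Theta(n)$, while $c$ and $h$ are $\Theta(\sqrt n)$. By (2),

$$R\;\ge\;\frac{(p-1)(h-1)}{k(k/c+2)}\cdot\frac{k(k-1)}{(k+h)(k+h-1)}\;=\;\frac{p^2}{k^2}\left(1-O(n^{-1/2})\right).$$

Since $1/2+n/2k\le p/k<3$, the lower bounds of Theorem 1 are proved.

## 4. UPPER BOUND

Fix an execution of GREEDY and an optimal set $U$ of $k$ vertices. The ratio is 1 if $k=n$. It is also 1 if $W_k=0$, since Lemma 2 then gives $W_n=0$. So assume that $k<n$, and scale the weights to make $W_k=\binom k2$. Lemma 2 with $b=0$, together with $i\,d_i\le2W_i$, gives

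$$W_i\le\binom i2\qquad\text{and}\qquad d_i\le i-1\qquad\text{for } k\le i\le n. \tag{3}$$

Let $D$ be the largest of $d_{k+1},\dots,d_n$, and choose $m>k$ with $d_m=D$. Put $s_i=|U\cap V_i|$.

We use two observations, both valid for $k<i\le n$. First, each deleted vertex of $U$ takes away weight at most $D$, so

$$w(U)\le w(U\cap V_i)+(k-s_i)D. \tag{4}$$

Second, in $G[V_i]$ the degrees of the vertices of $U$ add up to at least $2w(U\cap V_i)$, and each of the other $i-s_i$ vertices has degree at least $d_i$. Thus

$$2w(U\cap V_i)+(i-s_i)d_i\le 2W_i. \tag{5}$$

**LEMMA 3.** *For every integer $j$ with $k\le j\le m$,*

$$w(U)\le W_j+\left(\frac{n+k}2-j\right)D.$$

*Proof.* Only $n-k$ vertices lie outside $U$, so $s_m\ge m-(n-k)$. Inequalities (4) and (5) at $i=m$ therefore give

$$2w(U)\le 2W_m+(2k-m-s_m)D\le 2W_m+(n+k-2m)D.$$

Now substitute $W_m\le W_j+(m-j)D$, which follows from (1). ∎

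This already settles the range $k>n/3$.

**LEMMA 4.** *With $p=\lceil(n+k)/2\rceil$, we have $w(U)\le\binom p2$.*

*Proof.* If $m\ge p$, Lemma 3 with $j=p$ and (3) give $w(U)\le W_p\le\binom p2$. If $m<p$, Lemma 3 with $j=m$ and (3) give

$$w(U)\le\binom m2+(p-m)(m-1)\le\binom p2. \qquad ∎$$

For smaller $k$ we compare $w(U)$ with $(k-1)D$, as the star of Section 3 suggests. Any excess over this value can serve as the offset in Lemma 2, and it then forces $D$ to be smaller.

**LEMMA 5.** *If $k\le n/3$, then $w(U)\le(k-1)(n-k+1)$.*

*Proof.* Put $\ell=n-k+2$, so that $\ell>2k$. We must show that $w(U)\le(k-1)(\ell-1)$. Lemma 3 with $j=\ell$ reads

$$w(U)\le W_\ell-(\ell/2-k+1)D\qquad\text{if } m\ge\ell. \tag{6}$$

Suppose first that $D\ge\ell-1$. Then $m\ge\ell$ by (3), and (6) gives

$$w(U)\le\binom\ell2-(\ell/2-k+1)(\ell-1)=(k-1)(\ell-1).$$

Suppose now that $D<\ell-1$, and set $b=w(U)-(k-1)D$. We are done if $b\le0$, so let $b>0$. Inequality (4) becomes

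$$w(U\cap V_i)\ge b+(s_i-1)D,$$

which rules out $s_i=1$. Since $s_n=k$ and each deletion lowers $s_i$ by at most one, we have $s_i\ge2$ for all $i>k$. Then (5) and $D\ge d_i$ yield

$$2(W_i-b)\ge 2(s_i-1)D+(i-s_i)d_i\ge i\,d_i\qquad\text{for } k<i\le n. \tag{7}$$

So Lemma 2 applies with this $b$. Put $\lambda=b/\binom k2$ and $j=\min(m,\ell)$. Then

$$jD\le 2(W_j-b)\le(1-\lambda)\,j(j-1).$$

The first inequality is (7) if $j=m$ and is (6) if $j=\ell$; the second is Lemma 2. As $D\ge0$, it follows that $\lambda\le1$ and $D\le(1-\lambda)(\ell-1)$. Using $k/2\le\ell-1$, we conclude that

$$w(U)=b+(k-1)D\le(k-1)\left(\lambda\,\frac k2+(1-\lambda)(\ell-1)\right)\le(k-1)(\ell-1). \qquad ∎$$

It remains to divide by $W_k=\binom k2$. Since $p\le(n+k+1)/2$, we have $p(p-1)\le(n+k)^2/4$. For $k>n/3$, Lemma 4 therefore gives

$$R\le\left(\frac12+\frac n{2k}\right)^2\frac k{k-1}\le\left(\frac12+\frac n{2k}\right)^2+\frac4{k-1}.$$

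For $k\le n/3$, Lemma 5 gives

$$R\le\frac{2(n-k+1)}k=2\left(\frac nk-1\right)+\frac2k.$$

This completes the proof of Theorem 1.
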